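# The Price of Booking Limits in Network Revenue Management under Regular Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A booking limit can close a fare class but cannot open one. Under the spiked multinomial logit model, this restriction is known to cost nothing when demand and capacity are large. We determine its worst-case cost in the same regime, without cancellations, over all regular choice models. Suppose that the highest fare is at most $\rho$ times the lowest. With stationary demand, partitioned booking limits earn a fraction $F_\rho$ of the optimal revenue on every network, where $F_\rho$ solves $F\ln\rho-\ln(1-F)=1$. With piecewise constant time-varying demand, they earn a fraction $1/(k+1+\rho2^{-k})$, where $k=\lfloor\log_2\rho\rfloor$. Both fractions are exact. No policy that only closes products, including standard and theft nesting, can guarantee more, even with a fixed number of resets. The fractions follow from formulas that are tight for every distribution of planned sales over fares. With stationary demand and unrestricted fares, booking limits that are set $K\le m$ times on a network of $m$ flights earn a worst-case fraction $\Theta(\sqrt{K/m})$. The worst cases need only single-leg flights and customers who book the cheapest product they find acceptable.

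*Key words:* network revenue management; booking limits; discrete choice model; worst-case analysis

## 1. Introduction

Airline reservation systems commonly control sales with booking limits. A set of products is opened, and each product closes when a booking count reaches a threshold. Choice-based revenue management (RM) prescribes a different kind of control. The choice-based deterministic linear program (CDLP) selects several assortments and the time for which each is offered. These assortments need not contain one another, so following the CDLP can require opening products that were closed earlier. Booking limits cannot do this unless they are reset.

Cao, Kleywegt, and Wang (2022) showed that the difference is harmless under the spiked multinomial logit (spiked-MNL) model, which includes the MNL model. There the CDLP has an optimal solution whose assortments form a nested sequence, and the corresponding partitioned booking limits are asymptotically optimal. Their model has disjoint markets and one choice model of logit form per market. This leaves open how much booking limits can be trusted when a market contains customers with different preferences.

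The following situation shows what can go wrong. An airline has cheap seats on many flights, and a customer who is willing to pay a high fare would accept only a few of those flights. If the cheap seats are released one flight at a time, she rarely finds a suitable one, and she pays the high fare. Booking limits must open at the outset every product that they will ever sell, so she almost surely finds one. The forecast is perfect, but revenue is lost.

We quantify this loss. All results concern fluid scaling, in which demand and capacity grow proportionally, and assume that there are no cancellations. The guarantees hold for every regular choice model, and hence for every random utility model with context-independent utilities. Our contributions are the following:

- For stationary demand, we give a formula for the revenue that partitioned booking limits can secure. It depends only on how the CDLP sales are distributed over fares. For each such distribution, the formula is the best possible guarantee for all policies that only close products, even adaptively and with a fixed number of resets (Theorem 1).
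- We deduce the exact worst-case fraction of optimal revenue for every finite fare set (Corollary 1). It equals the optimal competitive ratio of Ma and Simchi-Levi (2020) for online allocation with multiple prices. In the worst case, booking limits with a perfect forecast secure the same fraction as a fully flexible, personalized policy with no forecast.
- For piecewise constant time-varying demand, we give a second exact formula and the resulting worst-case fraction for every fare ratio (Theorem 2 and Corollary 2).
- For stationary demand and unrestricted fares, we prove a square-root law. With $m$ flights and $K\le m$ rounds of booking limits, the worst-case fraction is $\Theta(\sqrt{K/m})$ (Theorem 3).

**Notation.** We write $s^+:=\max\{s,0\}$. Vectors are in boldface, inequalities between vectors are componentwise, and $\subset$ allows equality.

## 2. Literature Review

Gallego et al. (2004) introduced the CDLP, and Liu and van Ryzin (2008) studied its asymptotic optimality. Cooper (2002) proved that booking limits are asymptotically optimal under independent demand. Under customer choice, Zhang and Cooper (2005) and van Ryzin and Vulcano (2008) computed booking controls by simulation. Nested CDLP solutions exist under the Markov chain model (Feldman and Topaloglu 2017) and the spiked-MNL model (Cao et al. 2022). Elmachtoub et al. (2022) studied irreversible product retirement under the MNL model. Simchi-Levi et al. (2019) studied network RM with a limit on the number of switches between actions. In our setting closings are free, and only resets are counted.

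Partitioned booking limits generate the same sales process as inventories under stockout-based substitution (Mahajan and van Ryzin 2001). For a single constraint on total inventory, Aouad et al. (2019) obtained a guarantee that is logarithmic in the price ratio under ranking-based choice. For the same constraint, Feldman et al. (2026) obtained constant factors under substitutable choice, given an assortment oracle. Sun et al. (2024) compared stockout-based substitution with the CDLP under the MNL model, and remarked that the gap can be arbitrarily large under general choice.

The closest guarantee is for equal prices and ranking-based choice. Sun and Udwani (2026) observed that stockout-based substitution is then greedy matching. It therefore earns a fraction $1-1/e$ of a matching linear program under i.i.d. arrivals (Devanur et al. 2019). This yields the equal-fare case of Theorem 1(a) for those models. Likewise, the equal-fare case of Theorem 2(a) is the classical factor $1/2$ for greedy matching. Our guarantees allow arbitrary fares. Our upper bounds apply to every way of closing products, and their benchmark does not personalize assortments.

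Ma and Simchi-Levi (2020) found the optimal competitive ratio for selling items with a given price set to adversarially chosen customers. Their policy observes each customer's choice probabilities and selects her assortment freely, and their upper bound relies on uncertainty about future demand. Neither of their bounds applies directly here, although the constant is the same.

Our instances use three known devices: triangular matching instances (Karp et al. 1990, Goel and Mehta 2008), random consideration sets (Manzini and Mariotti 2014), and geometrically scaled fares and arrival rates (Aouad et al. 2018, Berbeglia and Joret 2020).

## 3. Model Formulation

There are $m$ flights and a set $\mathcal J$ of $n$ products. Flight $f$ has capacity $c_f>0$. Product $j$ has fare $r_j>0$ and uses $a^j_f\in\mathbb Z_+$ seats on flight $f$. The selling horizon is $[0,1]$.

If assortment $S\subset\mathcal J$ is offered at time $t$, then product $j$ is booked at rate $d_j(t,S)$. This is the arrival rate times the choice probability, and it is zero for $j\notin S$. Let $D(t,S):=\sum_jd_j(t,S)$. The rates are piecewise constant in $t$, with finitely many pieces. Demand is *stationary* if the rates do not depend on $t$, in which case we omit $t$.

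**Assumption 1 (Regularity).** For all $t$ and $S\subset S'$, it holds that $d_j(t,S)\ge d_j(t,S')$ for all $j\in S$, and $D(t,S)\le D(t,S')$.

Assumption 1 is in force throughout. It holds for mixed logit, Markov chain, and ranking-based models, and it is preserved by mixing. A spiked-MNL model may or may not satisfy it; see Proposition EC.1 of Cao et al. (2022).

In the *$\theta$-scaled problem*, the capacities are $\lfloor\theta c_f\rfloor$. Bookings of product $j$ occur with intensity $\theta d_j(t,S(t))$, where $S(t)$ is the offered assortment. A policy chooses $S(t)$ from the history before time $t$, may randomize, and offers only products for which seats remain.

The CDLP chooses a probability distribution $\alpha_t$ over assortments, constant on each piece of the horizon:

$$
z^{\rm CDLP}:=\max_{\alpha}\Big\{\mathbf r^\top\mathbf x\;:\;x_j=\int_0^1\sum_{A\subset\mathcal J}\alpha_t(A)\,d_j(t,A)\,dt\ \ \forall j,\quad\sum_j\mathbf a^jx_j\le\mathbf c\Big\}.\tag{1}
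$$

We call $\mathbf x$ the *planned sales*, and we assume that $z^{\rm CDLP}>0$. The optimal expected revenue is at most $\theta z^{\rm CDLP}$, and its ratio to $\theta z^{\rm CDLP}$ tends to one (Gallego et al. 2004, Liu and van Ryzin 2008). For time-varying demand, the stationary argument applies on each piece. Thus, asymptotic fractions of $z^{\rm CDLP}$ are also fractions of the optimal revenue.

**Definition 1 (Booking Limits).** A *partitioned booking limit policy* fixes an integer $b_j\ge0$ for each product and offers $j$ until $b_j$ units are sold. A policy with *$K$ rounds* uses such a policy on each of $K$ predetermined intervals, with new limits and counts on each. The sum of all the limits must respect the capacities. We say that booking limits *earn* $v$ if there are such policies, one for each $\theta$, whose revenues $Z^\theta$ satisfy $\liminf_{\theta\to\infty}\mathsf E[Z^\theta]/\theta\ge v$. Unless stated otherwise, there is one round.

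Our upper bounds hold for a much larger class of policies.

**Definition 2 (Monotone Policies).** A policy is *$K$-monotone* if, on every sample path, the horizon can be divided into at most $K$ intervals, called rounds, on each of which $S(t)$ is nonincreasing. Let $z_K^\theta$ be the supremum of the expected revenue over these policies, and let $z_K:=\limsup_{\theta\to\infty}z^\theta_K/\theta$.

Static partitioned limits, standard nesting, theft nesting, virtual nesting, and static bid prices are all 1-monotone. They become $K$-monotone if they are reoptimized $K-1$ times, at any times and with any information about the past.

**Definition 3 (Cheapest-Fare Instances).** In a *cheapest-fare instance*, each product uses one seat on a flight of its own, and the products are listed in one fixed order of nondecreasing fare. Customers arrive according to a Poisson process. Each draws a set of acceptable products and books the first acceptable product on offer, if there is one.

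These instances satisfy Assumption 1. Cao et al. (2022, Section 8.1.1) used customers of this kind to generate the spike effect in synthetic data.

## 4. Deterministic Schedules and Fare Profiles

A *schedule* is a deterministic, piecewise constant assortment $S(\cdot)$. Its sales are $y_j:=\int d_j(t,S(t))\,dt$. The next result extends Theorem 3 of Cao et al. (2022) to regular choice models and several rounds. Regularity permits a short proof.

**Proposition 1.** *If a $K$-monotone schedule has sales $\mathbf y$ with $\sum_j\mathbf a^jy_j\le\mathbf c$, then booking limits with $K$ rounds earn $\mathbf r^\top\mathbf y$.*

It therefore suffices to construct good monotone schedules. Given planned sales $\mathbf x\ne\mathbf0$, let $X:=\sum_jx_j$. Arrange the planned seats along $(0,X]$ from most to least expensive, so that product $j$ occupies a left-open interval of length $x_j$.

**Definition 4 (Fare Profile).** The *fare profile* $\varphi(u)$ of $\mathbf x$ is the fare at position $u\in(0,X]$, with $\varphi(u):=0$ for $u>X$.

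Note that $\int\varphi=\mathbf r^\top\mathbf x$. More generally, we call any positive, nonincreasing, left-continuous function on an interval $(0,X]$ with finitely many values a fare profile. Define

$$
\Phi(\varphi):=\max\Big\{\int_E\varphi(u)\,du\;:\;E\subset(0,X],\ \int_E\frac{du}{u}\le1\Big\},\qquad
\Psi(\varphi):=\max_{q\ge0}\int_q^{2q}\varphi(u)\,du.\tag{2}
$$

For example, suppose that half a unit of sales is planned at each of the fares 2 and 1. Then $\int\varphi=3/2$, $\Phi(\varphi)=2(1-e^{-1/2})\approx0.79$, and $\Psi(\varphi)=1/2$.

## 5. Booking Limits under Stationary Demand

**Theorem 1.** *Suppose that demand is stationary.*

*(a) On every network, if a feasible CDLP solution has fare profile $\varphi$, then booking limits earn $\Phi(\varphi)$.*

*(b) For every fare profile $\varphi$, every $K\ge1$, and every $\varepsilon>0$, there is a stationary cheapest-fare instance whose optimal CDLP sales have profile $\varphi$, and for which $z_K^\theta\le\theta\,(\Phi(\varphi)+\varepsilon)$ for all $\theta$.*

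The proof is in Appendix A.2. For part (a), we start with the planned seats as inventory. When $u$ seats remain, regularity implies that they sell at rate at least $u$. The schedule sells while $u$ lies in the optimal set $E$ of (2), and otherwise withdraws the cheapest remaining seats. We cannot control which seats customers take, but we can bound the value of the seats that we withdraw. Given the CDLP solution, the construction evaluates the choice model at no more than $n$ assortments.

Part (b) formalizes the situation in Section 1. Each fare is spread over many flights, which the CDLP opens one at a time. A monotone policy can sell a substantial quantity at a fare only while many of those flights are open. During that time, almost nobody buys at a higher fare.

Next we minimize over profiles. For a fare set $\mathcal P=\{p_1<\dots<p_k\}$, let $p_0:=0$, and let $F(\mathcal P)\in(0,1)$ be the unique solution of

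$$
\prod_{\ell=1}^k\Big[1-F\Big(1-\frac{p_{\ell-1}}{p_\ell}\Big)\Big]=\frac1e.\tag{3}
$$

This is the competitive ratio in Definition 2 of Ma and Simchi-Levi (2020). For $\rho\ge1$, let $F_\rho\in(0,1)$ solve $F\ln\rho-\ln(1-F)=1$. It lies between $1/(2+\ln\rho)$ and $1/(1+\ln\rho)$.

**Corollary 1.** *On every stationary instance with fares in $\mathcal P$, booking limits earn $F(\mathcal P)\,z^{\rm CDLP}$. For every fixed $K$, the infimum of $z_K/z^{\rm CDLP}$ over these instances equals $F(\mathcal P)$. Both statements hold with $F_\rho$ for the stationary instances whose highest fare is at most $\rho$ times the lowest.*

Thus nesting, adaptive closing, and a fixed number of resets do not improve the worst case of static partitioned limits.

## 6. Booking Limits under Time-Varying Demand

When demand varies over time, customers with high willingness to pay may arrive first and take the cheap seats. The guarantee then falls from $\Phi$ to $\Psi$.

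**Theorem 2.** *Suppose that demand is piecewise constant in time.*

*(a) On every network, if a feasible CDLP solution has fare profile $\varphi$, then booking limits earn $\Psi(\varphi)$.*

*(b) For every fare profile $\varphi$, every $K\ge1$, and every $\varepsilon>0$, there is a cheapest-fare instance whose optimal CDLP sales have profile $\varphi$, and for which $z_K\le\Psi(\varphi)+\varepsilon$.*

**Corollary 2.** *Let $\rho\ge1$, $k:=\lfloor\log_2\rho\rfloor$, and $H_\rho:=1/(k+1+\rho2^{-k})$. On every instance whose highest fare is at most $\rho$ times the lowest, booking limits earn $H_\rho\,z^{\rm CDLP}$. For every fixed $K$, the infimum of $z_K/z^{\rm CDLP}$ over these instances equals $H_\rho$.*

**Table 1.** Worst-case fraction of optimal revenue, rounded to two decimals.

| Fare ratio $\rho$ | 1 | 2 | 4 | 8 |
|---|---|---|---|---|
| Stationary demand, $F_\rho$ | 0.63 | 0.49 | 0.38 | 0.31 |
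| Time-varying demand, $H_\rho$ | 0.50 | 0.33 | 0.25 | 0.20 |

**Remark 1.** Suppose that the products are partitioned into markets with no substitution between them. The schedules in Theorems 1(a) and 2(a) sell at most $x_j$ units of each product, so they can be constructed separately for each market. The guarantees then depend only on the fares within each market, even if markets share flights.

## 7. Network Size and the Value of Resets

The instances above have many more flights than rounds. We now fix both numbers and allow arbitrary fares. A basic CDLP solution for stationary demand uses at most $m+1$ assortments. Hence $m+1$ rounds suffice for asymptotic optimality, and using the best $K$ of these assortments secures a fraction $K/(m+1)$. The true worst case is of a larger order.

**Theorem 3.** *Suppose that demand is stationary, and let $1\le K\le m$.*

*(a) On every network with $m$ flights, booking limits with $K$ rounds earn*
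$$\frac{z^{\rm CDLP}}{4\sqrt{m/K}+4}.$$

*(b) There is a stationary cheapest-fare instance with $m$ flights for which, for all $\theta$,*
$$\frac{z_K^\theta}{\theta z^{\rm CDLP}}\le2\sqrt{\frac Km}+\frac{K+1}{m}.$$

The proof is in Appendix A.6. The idea of part (a) is that one round can use pieces of many CDLP assortments, provided that it takes them from different fare bands and runs them from cheapest to most expensive. We form about $\sqrt{m/K}$ bands and use a linear program to select the pieces. The instance in part (b) has widely spread fares, which Corollary 1 shows to be necessary when $m/K$ is large.

**Remark 2.** The worst cases persist for finite mixtures of MNL models. An MNL segment with widely separated attractiveness parameters follows any prescribed ranking, except with an arbitrarily small probability $\eta$. Replace each ranking in a worst-case instance by such a segment. Our upper bounds apply unchanged to the bookings of customers who follow their rankings, and the other bookings earn $O(\theta\eta)$ in expectation. The CDLP schedule remains feasible when its offer times are multiplied by $1-O(\eta)$. Hence the infima in Corollaries 1 and 2, and the order in Theorem 3, are the same for mixed logit.

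## 8. Conclusion

The asymptotic optimality of booking limits under the MNL and spiked-MNL models does not survive heterogeneous preferences. For regular choice models under fluid scaling, we found the exact worst-case loss as a function of the fares, for both stationary and time-varying demand. For stationary demand, we also found its order as a function of network size and the number of resets.

In each of our instances, a schedule that offers every product during a single time interval is optimal or nearly so. The loss in these instances therefore comes from the inability to open a product late.

These are worst-case results, and losses on calibrated airline models may be much smaller. The leading constant in Theorem 3 remains open, as do guarantees for mixtures of non-regular spiked-MNL models.

## Appendix A: Proofs

### A.1. Proof of Proposition 1

It suffices to treat one round $[t_0,t_1)$, with sales $\mathbf y$. Up to finitely many times, the schedule has the form $S(t)=\{j:t<\tau_j\}$ with $\tau_j\in[t_0,t_1]$. Set
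$$b_j:=\lfloor(1-\theta^{-1/3})\,\theta y_j\rfloor .$$
Summed over the rounds, these limits respect the capacities.

Let $S^\theta(t)$ be the assortment offered by the booking limit policy. Construct its booking counts from independent unit-rate Poisson processes $\Pi_j$ by
$$N_j(t)=\Pi_j\Big(\theta\int_{t_0}^td_j(s,S^\theta(s))\,ds\Big).$$
Let $\mathcal E$ be the event that $\Pi_j(\theta y_j)\ge b_j$ for all $j$. By the Poisson lower tail bound,
$$\mathsf P[\mathcal E]\ge1-\sum_{j:\,y_j>0}\exp(-\theta^{1/3}y_j/2)\longrightarrow1.$$

We show by contradiction that, on $\mathcal E$, every product $j$ reaches its limit by time $\tau_j$. Among the products that do not, choose $j$ with the smallest $\tau_j$. At any time $t<\tau_j$, product $j$ is open. Every product $i\notin S(t)$ has $\tau_i\le t<\tau_j$, and so it has reached its limit. Thus $j\in S^\theta(t)\subset S(t)$ for almost all $t<\tau_j$.

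Regularity gives $d_j(t,S^\theta(t))\ge d_j(t,S(t))$. Hence $N_j(\tau_j)\ge\Pi_j(\theta y_j)\ge b_j$, a contradiction. The revenue on $\mathcal E$ is therefore $\mathbf r^\top\mathbf b$, and $\mathbf r^\top\mathbf b/\theta\to\mathbf r^\top\mathbf y$. □

### A.2. Proof of Theorem 1

**Lemma A.1.** *For a feasible CDLP solution, let $x_j(t):=\sum_A\alpha_t(A)d_j(t,A)$. Then $D(t,S)\ge\sum_{j\in S}x_j(t)$ for every assortment $S$.*

*Proof.* For every $A$, the two parts of Assumption 1 give
$$\sum_{j\in S}d_j(t,A)\le D(t,S\cap A)\le D(t,S).$$
Average over $A$. □

**Lemma A.2.** *For every fare profile,*
$$\Phi(\varphi)=\min_{\mu>0}\Big\{\mu+\int_0^X\Big(\varphi(u)-\frac\mu u\Big)^+du\Big\}.\tag{A.1}$$
*The maximum in (2) is attained by a finite union of intervals $(a,a']$ with $a>0$.*

*Proof.* For feasible $E$ and $\mu>0$,
$$\int_E\varphi=\mu\int_E\frac{du}u+\int_E\Big(\varphi(u)-\frac\mu u\Big)du,$$
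which is at most the expression in braces.

Let $E_\mu:=\{u\in(0,X]:u\varphi(u)>\mu\}$. A step $(a,a']$ of $\varphi$ with value $p$ contributes the possibly empty interval $(\max\{a,\mu/p\},a']$ to $E_\mu$. Hence $\int_{E_\mu}du/u$ is continuous in $\mu$. It tends to infinity as $\mu\downarrow0$ and vanishes for large $\mu$, so it equals 1 for some $\mu$. For that $\mu$ and $E=E_\mu$, equality holds. □

#### A.2.1. The guarantee

Let $E$ be the optimal set from Lemma A.2. Maintain a vector $\mathbf w$ of remaining seats, initially $\mathbf x$. Let $u:=\sum_jw_j$ and $S:=\{j:w_j>0\}$. Until $u=0$, proceed as follows:

1. While $u\in E$, offer $S$, and let each $w_j$ decrease at rate $d_j(S)$.
2. While $u\notin E$, delete seats from $\mathbf w$ without using any time, always from the cheapest product in $S$.

Offer nothing afterward. The set $S$ only shrinks. There are finitely many changes, because each one exhausts a product or reaches an endpoint of $E$.

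During step 1, Lemma A.1 gives
$$-\frac{du}{dt}=D(S)\ge\sum_{j\in S}x_j\ge u.$$
The total time used is therefore at most $\int_Edu/u\le1$. We obtain a monotone schedule with sales $\mathbf y\le\mathbf x$, which respects the capacities.

Consider a deletion when $u$ seats remain. Fewer than $u$ of the planned seats have fares strictly above $\varphi(u)$. Since $\mathbf w\le\mathbf x$, the cheapest remaining seat has fare at most $\varphi(u)$. Thus the deleted seats have total value at most $\int_{(0,X]\setminus E}\varphi$. Every seat is either sold or deleted, so
$$\mathbf r^\top\mathbf y\ge\int_0^X\varphi-\int_{(0,X]\setminus E}\varphi=\Phi(\varphi).$$
Proposition 1 completes the proof of part (a). □

#### A.2.2. The upper bound

*Parameters.* Let $z:=\int\varphi$, and let $\mu$ attain the minimum in (A.1). Choose a partition
$$X=U_1>U_2>\dots>U_G>U_{G+1}=0\tag{A.2}$$
such that $\varphi$ has a constant value $p_g$ on each $(U_{g+1},U_g]$. Then $p_1\le\dots\le p_G$. Let $\xi_g:=U_g-U_{g+1}$.

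The sum $\sum_g\xi_g(p_g-\mu/U_g)^+$ is a Riemann sum for the integral in (A.1), whose integrand is bounded and piecewise continuous. We can therefore choose a fine partition, and then a small $\delta\in(0,1)$, such that the numbers $\Lambda_g:=U_g/(1-\delta)^{g-1}$ are strictly decreasing and
$$\mu+\sum_{g=1}^G\xi_g\Big(p_g-\frac\mu{\Lambda_g}\Big)^+\le\Phi(\varphi)+\frac\varepsilon3.\tag{A.3}$$
Here $\Lambda_{G+1}=0$. Next choose positive integers $M$ and then $I$ such that
$$p_G\Lambda_1(1-\delta)^M\le\varepsilon/3\qquad\text{and}\qquad KMz/I\le\varepsilon/3.$$

*Instance.* The products are the pairs $(g,i)$ with $1\le g\le G$ and $1\le i\le I$, ordered lexicographically. Product $(g,i)$ belongs to *group* $g$. It has fare $p_g$ and its own flight of capacity $\xi_g/I$.

Customers of type $h\in\{1,\dots,G\}$ arrive at rate $\Lambda_h-\Lambda_{h+1}$. Such a customer accepts every product in group $h$ and none in a higher group. She accepts each product in a lower group independently with probability $\delta$.

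*CDLP solution.* Under the assortment $A_i:=\{(g,i):1\le g\le G\}$, product $(g,i)$ sells at rate
$$(1-\delta)^{g-1}\big[(\Lambda_g-\Lambda_{g+1})+\delta\Lambda_{g+1}\big]=U_g-U_{g+1}=\xi_g.$$
Offering each $A_i$ for time $1/I$ fills every flight. This solution is therefore optimal, and the optimal sales have profile $\varphi$.

*Monotone policies.* Fix $\theta$ and a $K$-monotone policy. Call a group *thick* at time $t$ if at least $M$ of its products are offered. We divide the bookings into three classes.

(i) *The booked group is not thick.* Within one round, the offered subsets of a group form a nested sequence. So the subsets with fewer than $M$ members together contain fewer than $M$ products. Over all rounds, these bookings involve at most $KM$ flights of each group. Their revenue is at most
$$\sum_gKMp_g\theta\xi_g/I=\theta KMz/I\le\theta\varepsilon/3.$$

(ii) *The booked group is thick, and so is a lower group.* The customer's type exceeds the index of the lowest thick group, and she rejects all of that group's offered products. Such bookings have intensity at most $\theta\Lambda_1(1-\delta)^M$. Their expected revenue is at most $\theta\varepsilon/3$.

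(iii) *The booked group is the lowest thick group.* Let $\theta y_g$ be the expected number of such bookings in group $g$. Let $T_g$ be the expected time during which $g$ is the lowest thick group. Only types $h\ge g$ book in group $g$, so $y_g\le\Lambda_gT_g$. Also $\sum_gT_g\le1$, and $y_g\le\xi_g$ by the capacities. Hence, by (A.3),
$$\sum_gp_gy_g\le\mu\sum_g\frac{y_g}{\Lambda_g}+\sum_gy_g\Big(p_g-\frac\mu{\Lambda_g}\Big)^+\le\Phi(\varphi)+\frac\varepsilon3.$$

Adding the three bounds proves part (b). □

### A.3. Proof of Corollary 1

By Theorem 1, it suffices to find the infimum of $\Phi(\varphi)/\int\varphi$.

Let $F:=F(\mathcal P)$, $\Delta_\ell:=p_\ell-p_{\ell-1}$, and $\kappa_\ell:=\ln[p_\ell/(p_\ell-F\Delta_\ell)]$. By (3), $\sum_\ell\kappa_\ell=1$. For a profile with values in $\mathcal P$, let $X_\ell$ be the length of the interval on which $\varphi\ge p_\ell$. Then $\int\varphi=\sum_\ell\Delta_\ell X_\ell$.

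Fix $\mu>0$, and let $h_\ell(u):=\min\{(p_\ell-\mu/u)^+,\Delta_\ell\}$. Since $(p_i-\mu/u)^+=\sum_{\ell\le i}h_\ell(u)$, the expression in braces in (A.1) equals
$$\mu+F\int\varphi+\sum_{\ell=1}^k\int_0^{X_\ell}\big(h_\ell(u)-F\Delta_\ell\big)\,du.\tag{A.4}$$

Each $h_\ell$ is nondecreasing, and it equals $F\Delta_\ell$ at $X_\ell^*:=\mu/(p_\ell-F\Delta_\ell)$. So the $\ell$th integral is smallest when $X_\ell=X_\ell^*$, where its value is
$$\int_{\mu/p_\ell}^{X_\ell^*}\Big(p_\ell-\frac\mu u\Big)du-F\Delta_\ell X_\ell^*=-\mu\kappa_\ell.$$
Thus (A.4) is at least $F\int\varphi$ for every $\mu$, and $\Phi(\varphi)\ge F\int\varphi$.

The numbers $p_\ell-F\Delta_\ell=(1-F)p_\ell+Fp_{\ell-1}$ increase with $\ell$. Hence the $X_\ell^*$ decrease, and they define a profile. For that profile, (A.4) equals $F\int\varphi$, so the bound is attained.

Now suppose that $p_k/p_1\le\rho$. For $F,s\in(0,1)$, the weighted arithmetic-geometric mean inequality gives $1-F+Fs\ge s^F$. Apply it with $s=p_{\ell-1}/p_\ell$ for each $\ell\ge2$. The left side of (3) is then at least $(1-F)\rho^{-F}$, which equals $1/e$ at $F=F_\rho$. The left side of (3) is decreasing in $F$, so $F(\mathcal P)\ge F_\rho$.

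For $\rho>1$, take geometric grids in $[1,\rho]$ with $k\to\infty$. The left side of (3) converges to the strictly decreasing function $(1-F)\rho^{-F}$, so $F(\mathcal P)\to F_\rho$. For $\rho=1$, a single fare gives equality. □

### A.4. Proof of Theorem 2

#### A.4.1. The guarantee

The integral $\int_q^{2q}\varphi$ is nonincreasing for $q\ge X/2$, so it has a maximizer $q\in(0,X/2]$. Let $\mathbf w\le\mathbf x$ consist of the most expensive $2q$ planned seats. Consider the schedule that offers each product $j$ until its deterministic sales reach $w_j$. It is monotone, and its sales satisfy $\mathbf y\le\mathbf w$.

Let $Y:=\sum_jy_j$ and $O:=\{j:y_j<w_j\}$. Then $Y\ge\sum_{j\notin O}w_j$. Also, the products in $O$ are offered throughout the horizon. By regularity and Lemma A.1,
$$Y\ge\int_0^1D(t,O)\,dt\ge\sum_{j\in O}x_j\ge\sum_{j\in O}w_j.$$
Adding the two bounds gives $Y\ge q$. Any $q$ of the most expensive $2q$ seats are worth at least $\int_q^{2q}\varphi=\Psi(\varphi)$. Proposition 1 completes the proof of part (a). □

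#### A.4.2. The upper bound

Let $z:=\int\varphi$. Take a partition (A.2), with $p_g$ and $\xi_g$ as before, that satisfies $p_G\max_g\xi_g\le\varepsilon/2$.

*One round.* Product $g\in\{1,\dots,G\}$ has fare $p_g$ and its own flight of capacity $\xi_g$. Divide the horizon into $G$ windows, assigned in time order to types $G,G-1,\dots,1$. In its window, type $h$ has $\xi_h$ expected arrivals, and it accepts exactly the products $1,\dots,h$. Offering only product $h$ in the window of type $h$ fills every flight. So the optimal CDLP sales have profile $\varphi$.

Consider a sample path on which the assortment is nonincreasing and at least one booking occurs. Every booking is for the lowest-indexed product on offer. Thus the indices of successive bookings are nondecreasing, while the customer types are nonincreasing. If the last booking is for product $g$, then all bookings are for products with index at most $g$, and all are made by types at least $g$.

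The number $Y_g$ of arrivals of types at least $g$ is Poisson with mean $\theta U_g$. The products with index at most $g$ occupy the positions above $U_{g+1}$ in the profile. Since $U_{g+1}+U_g=2U_{g+1}+\xi_g$, the revenue is at most
$$
\theta\int_{U_{g+1}}^{U_{g+1}+Y_g/\theta}\varphi
\;\le\;\theta\Big(\Psi(\varphi)+\frac\varepsilon2\Big)+p_G\sum_{h=1}^G|Y_h-\theta U_h|.\tag{A.5}
$$
The last term has expectation $O(\sqrt\theta)$.

*Several rounds.* Choose a positive integer $L$ with $(K-1)z/L\le\varepsilon/2$. Place $L$ copies of this instance in consecutive subintervals of the horizon. Each copy has its own products and customers, with capacities and expected arrivals divided by $L$. The optimal CDLP sales still have profile $\varphi$.

On any sample path of a $K$-monotone policy, the assortment is nonincreasing on all but at most $K-1$ subintervals. Each exceptional copy earns at most $\theta z/L$, by the capacities. Every other copy satisfies the pathwise bound (A.5), with $\theta/L$ in place of $\theta$. Summing over the copies and taking expectations gives
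$$z_K^\theta\le\theta\,(\Psi(\varphi)+\varepsilon)+O(\sqrt\theta).\qquad\square$$

### A.5. Proof of Corollary 2

By Theorem 2, it suffices to minimize $\Psi(\varphi)/\int\varphi$. After rescaling, we may assume that $X=1$ and $1\le\varphi\le\rho$ on $(0,1]$. Then $\Psi(\varphi)\ge\int_{1/2}^1\varphi\ge1/2$. Split $(0,1]$ into the intervals $(2^{-i-1},2^{-i}]$ for $i=0,\dots,k$, and the remainder. This gives
$$\int\varphi\le(k+1)\Psi(\varphi)+\rho2^{-k-1}\le(k+1+\rho2^{-k})\,\Psi(\varphi).$$

For equality, let $\tilde\varphi(u):=2^i$ on $(2^{-i-1},2^{-i}]$ for all $i\ge0$, and let $\varphi:=\min\{\tilde\varphi,\rho\}$. Then $\int\varphi=(k+1+\rho2^{-k})/2$. Since $\tilde\varphi(u)=2\tilde\varphi(2u)$ for $u\le1/2$, the integral $\int_q^{2q}\tilde\varphi$ is constant on $0<q\le1/2$, with value $1/2$. Hence $\Psi(\varphi)=1/2$. □

### A.6. Proof of Theorem 3

**Lemma A.3.** *Suppose that demand is stationary. Let $A_1,\dots,A_B$ be assortments such that $r_i\le r_j$ whenever $i\in A_\ell$, $j\in A_{\ell'}$, and $\ell<\ell'$. Let $s_1,\dots,s_B\ge0$, and suppose that $0\le w_j\le\sum_\ell s_\ell\,d_j(A_\ell)$ for all $j$. Then there is a monotone schedule of length $\sum_\ell s_\ell$ whose sales satisfy $\mathbf y\le\mathbf w$ and $\mathbf r^\top\mathbf y\ge\mathbf r^\top\mathbf w/2$.*

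*Proof.* Use consecutive phases of lengths $s_1,\dots,s_B$. In phase $\ell$, offer the products $j\in A_\ell\cup\dots\cup A_B$ whose cumulative sales are below $w_j$. This schedule is monotone, and $\mathbf y\le\mathbf w$. Let $O:=\{j:y_j<w_j\}$. Then
$$\mathbf r^\top\mathbf y\ge\sum_{j\notin O}r_jw_j.\tag{A.6}$$

Consider a time in phase $\ell$, with offered set $S$. Let $A:=S\cap A_\ell$, which contains $O\cap A_\ell$. Let $p$ be the highest fare in $A$, or zero if $A$ is empty. Every product in $S\setminus A$ has fare at least $p$. By regularity,
$$
\begin{aligned}
\sum_{j\in S}r_jd_j(S)-\sum_{j\in A}r_jd_j(A)
&=\sum_{j\in S\setminus A}r_jd_j(S)-\sum_{j\in A}r_j\big(d_j(A)-d_j(S)\big)\\
&\ge p\,\big(D(S)-D(A)\big)\ \ge\ 0.
\end{aligned}
$$
Also, $d_j(A)\ge d_j(A_\ell)$ for $j\in A$. So the revenue rate in phase $\ell$ is at least $\sum_{j\in O}r_jd_j(A_\ell)$. Integrating over all phases gives $\mathbf r^\top\mathbf y\ge\sum_{j\in O}r_jw_j$. Add this to (A.6). □

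#### A.6.1. The guarantee

Let $(\alpha,\mathbf x)$ be an optimal CDLP solution, let $z:=z^{\rm CDLP}$, and let $B:=\lceil\sqrt{m/K}\rceil$.

*Step 1: Fare bands.* Arrange the planned seats by increasing fare, and cut them into $B$ bands, each with revenue $z/B$. A product may be split between bands. Let $\gamma_{j\ell}$ be the fraction of $x_j$ in band $\ell$, with $\gamma_{j\ell}:=0$ if $x_j=0$. Let $J_\ell:=\{j:\gamma_{j\ell}>0\}$. The sets $J_1,\dots,J_B$ satisfy the fare ordering of Lemma A.3.

Call a pair $(\ell,A)$, with $A\subset\mathcal J$, a *piece*. Define its sales rates by $e_j^{\ell,A}:=\gamma_{j\ell}\,d_j(A)$. By regularity,
$$e_j^{\ell,A}\le d_j(A\cap J_\ell)\qquad\text{for all }j.\tag{A.7}$$

*Step 2: A solution with few pieces.* Consider the linear program
$$
\begin{aligned}
\min_{s\ge0}\quad&\sum_{\ell,A}s(\ell,A)\\
\text{s.t.}\quad&\sum_As(\ell,A)\,\mathbf r^\top\mathbf e^{\ell,A}=z/B&&\text{for }\ell=1,\dots,B,\\
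&\sum_{\ell,A}s(\ell,A)\sum_ja_f^j\,e_j^{\ell,A}\le c_f&&\text{for }f=1,\dots,m.
\end{aligned}
$$
The choice $s(\ell,A)=\alpha(A)$ is feasible and has objective value $B$. An optimal basic solution therefore has total duration at most $B$ and at most $m+B$ pieces of positive duration. Let $n_\ell$ be the number of these pieces in band $\ell$.

*Step 3: One piece per band and round.* Distribute the pieces of band $\ell$ among the $K$ rounds, with at most $\lceil n_\ell/K\rceil$ in each round.

Consider a band $\ell$ and a round that receives at least one of its pieces. Let those pieces have durations $s_i$ and revenues $v_i$, with totals $\sigma$ and $v$. Since
$$\sum_i(1+Bs_i/\sigma)\le\lceil n_\ell/K\rceil+B,$$
some piece $i$ satisfies
$$\frac{v_i}{1+Bs_i/\sigma}\ge\frac{v}{B+\lceil n_\ell/K\rceil}.$$
Keep only this piece, and shorten its duration to $s_i/(1+Bs_i/\sigma)\le\min\{s_i,\sigma/B\}$. Its revenue is then the left side of the last inequality.

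Do this for every band and round. The retained pieces have total duration at most 1. Their total sales $\mathbf w$ respect the capacities, because durations have only been reduced. The average of $\lceil n_\ell/K\rceil$ over the bands is at most
$$\frac{m+B+B(K-1)}{BK}=1+\frac m{BK}.$$
By Jensen's inequality,
$$
\mathbf r^\top\mathbf w\ge\frac zB\sum_{\ell=1}^B\frac1{B+\lceil n_\ell/K\rceil}
\ge\frac z{B+1+m/(BK)}\ge\frac z{2\sqrt{m/K}+2}.
$$

*Step 4: The schedule.* Each round has at most one piece $(\ell,A)$ from each band. By (A.7), Lemma A.3 applies to the assortments $A\cap J_\ell$ and to that round's share of $\mathbf w$. Run the resulting schedules consecutively, and offer nothing in any remaining time.

This is a $K$-monotone schedule with sales at most $\mathbf w$ and revenue at least $\mathbf r^\top\mathbf w/2$. Proposition 1 completes the proof of part (a). □

#### A.6.2. The upper bound

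*Instance.* Let $C:=\lceil\sqrt{Km}\rceil\le m$ and $\eta\in(0,1)$. Product $j\in\{1,\dots,m\}$ has fare $\eta^{-j}$, *color* $j\bmod C$, and its own flight of capacity $\eta^j/C$. Customers of type $j$ arrive at rate $\eta^j$. They accept product $j$ and every product $i<j$ whose color differs from that of $j$.

*CDLP value.* Suppose that exactly the products of one color are offered. Each such product $j$ is booked by all type-$j$ customers. Its total sales rate is at most $\sum_{h\ge j}\eta^h\le\eta^j/(1-\eta)$. Thus it is feasible to offer each color for time $(1-\eta)/C$, and
$$z^{\rm CDLP}\ge(1-\eta)\,m/C.\tag{A.8}$$

*Monotone policies.* Fix $\theta$ and a $K$-monotone policy. Again there are three classes of bookings.

(i) *A type-$j$ customer books a product $i<j$.* The expected revenue is at most $\theta\sum_j\eta^j\eta^{-(j-1)}=\theta m\eta$.

(ii) *A type-$j$ customer books $j$, and $j$ is the cheapest product on offer.* At any time this is possible for only one $j$, with revenue rate $\theta$. The expected revenue is at most $\theta$.

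(iii) *A type-$j$ customer books $j$ while a cheaper product is on offer.* Then all cheaper products on offer have the color of $j$. Call $j$ a *follower* in the round in which this happens.

We show that two followers $j<j'$ in the same round satisfy $j'-j\ge C$. Suppose that $j'-j<C$, so that their colors differ. Let $S$ and $S'$ be the assortments at their respective bookings.

The set $S'$ does not contain $j$, because $j$ is cheaper than $j'$ and has a different color. It does contain some $i<j'$ with the color of $j'$, and $i\le j'-C<j$. The set $S$ contains $j$. It does not contain $i$, because $i$ is cheaper than $j$ and has a different color. So neither assortment contains the other, which is impossible within one round.

Each round therefore has at most $\lceil m/C\rceil$ followers. By its capacity, any product earns at most $\theta/C$ over the whole horizon. The revenue in class (iii) is thus at most $\theta K\lceil m/C\rceil/C$.

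Combining the three classes with (A.8) gives, for all $\theta$,
$$
\frac{z_K^\theta}{\theta z^{\rm CDLP}}\le\frac1{1-\eta}\Big(\frac Cm+\frac{K\lceil m/C\rceil}m+C\eta\Big).
$$
Finally,
$$\frac Cm+\frac{K\lceil m/C\rceil}m<\frac{\sqrt{Km}+1}m+\frac KC+\frac Km\le2\sqrt{\frac Km}+\frac{K+1}m.$$
The first inequality is strict, so a sufficiently small $\eta$ proves part (b). □
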